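\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sg}{\mathrm{sg}}
\newcommand{\pl}{\mathrm{PL}}
\newcommand{\harp}{\upharpoonright}
\newcommand{\adv}{/\!/}

\begin{document}

\title{Nearly Linear Polylog Depth\\ at Every Level of the Polynomial Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polylog depth compares Kolmogorov complexities in a model where the decoder has random access to its program. We prove, without any hypothesis, that in this model each level of the polynomial hierarchy compresses better than the level below, by a nearly linear amount. For every function $\lambda(n)=\log^{\omega(1)}n$ there is a single set $A$ with the following property. For each $d\ge1$, the first $n$ bits of $A$ have a polylog-time $\Sigma_d$ description that is, for any given polylog time bound and almost all $n$, at least $n/\lambda(n)$ bits shorter than every $\Pi_d$ description. The case $d=1$ gives sets that are deep between P and NP. The set $A$ is built from random bits and does not itself lie in the hierarchy. We also show that the polynomial hierarchy with $a(m)$ bits of random-access advice is infinite whenever $a(m)$ and $2^m/a(m)$ are both superpolynomial. The main tool is a direct sum theorem for constant-depth decoders, proved by moving programs around in Gaussian space.

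Keywords: logical depth; time-bounded Kolmogorov complexity; polynomial hierarchy; succinct data structures.
\end{abstract}

\section{Introduction}

Logical depth, which goes back to Bennett \cite{Ben}, measures how much shorter the descriptions of an object become when the decoder is given more power. Very regular objects gain nothing from the extra power, and neither do random ones. The size of the gain is called the magnitude of the depth. It carries information of its own: by a theorem of Moser and Stephan \cite{MS}, the sets of large magnitude occupy exactly the high Turing degrees.

Moser \cite{Mos} brought this line of work into complexity theory. His polylog depth, like the sublinear-time depth of Antunes et al.\ \cite{AFMV}, uses decoders that have random access to their program and must produce any requested bit in polylogarithmic time. He compared them with quasipolynomial-time decoders and found deep sets whose magnitude is a fixed power of $\log n$. In his closing discussion he suggested a version that would measure depth between P and NP, and observed that his arguments have no evident counterpart for nested nondeterminism.

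The first question about such a notion is whether there is anything to measure. If $\mathrm P=\mathrm{NP}$, then alternation is of no use to a polynomial-time decoder that reads its whole program. A polylog-time decoder cannot read a long program, so one may hope to use the known oracle separations of the hierarchy. But those only show that a weak decoder fails on the \emph{same} program as a strong one. The weak decoder is free to use another program, in which the data have been encoded differently and many answers have been computed in advance.

We show that this freedom does not help, even if the weak decoder is allowed nearly linearly many extra bits. Given any $\lambda(n)=\log^{\omega(1)}n$, we construct one set that has depth $n/\lambda(n)$ at every level of the hierarchy (Theorem \ref{t.main}). The strong decoder works within a fixed polylog time bound and the weak one may use any polylog time bound, so the gain comes from alternation and not from time. The same set has magnitude $n/\lambda(n)$ in Moser's original sense.

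We draw two further consequences. Give polynomial-time machines random access to $a(m)$ bits of advice on inputs of length $m$. If $a(m)$ and $2^m/a(m)$ are both superpolynomial, the resulting hierarchy is infinite (Corollary \ref{c.advice}). For polynomial $a$ this would imply that the ordinary hierarchy is infinite. We also show that a set can be deep at every level although $\mathrm P=\mathrm{NP}$ relative to it, so that depth is compatible with lowness in the extended sense (Theorem \ref{t.low}).

Our lower bound is nonuniform, and the closest earlier results concern succinct data structures and sampling. G\'al and Miltersen \cite{GM} proved, for explicit problems with an error-correcting property, that $t$ probes require $\Omega(n/t)$ redundant bits. Viola \cite{Vio12} related redundancy to sampling. Lovett and Viola \cite{LV}, and then Beck, Impagliazzo and Lovett \cite{BIL}, obtained bounds for good codes against constant-depth circuits. These arguments rely on the sensitivity of the encoding to noise. They do not distinguish between levels of the hierarchy, because all levels are insensitive to noise. Lovett and Viola also treat Nisan's generator, but its outputs are parities of polylogarithmically many bits, which a deterministic polylog-time decoder can compute. Viola \cite{Vio23} and Alekseev et al.\ \cite{AGMRS} separate constant-depth samplers from samplers that make few probes, but not from those that make an arbitrary polylogarithmic number of probes.

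Our set consists of many short blocks. A block contains random data, followed by the values of a Sipser function $f$ on many subsets of the data, arranged as in the generator of Nisan and Wigderson \cite{NW}. We prove a direct sum theorem: if a constant-depth decoder recovers all blocks and wastes only a constant number of bits per block, then a projection of one of its outputs approximates $f$. The average-case hierarchy theorem of Rossman, Servedio and Tan \cite{RST} then applies. The difficulty is that the total waste is far larger than the running time of the decoder, and far larger than a block. The valid programs can form a set of density $2^{-n^{1-o(1)}}$, and they need not be divided into parts that correspond to the blocks.

The idea of the proof is to regard a program as the sign pattern of a point in Gaussian space. There the wasted bits can be spread over the data, and a typical data bit can be flipped by a move of small Euclidean length. Such a move has few large coordinates, and constant-depth circuits rarely notice the small ones. Crucially, the move remains equally short when we require it to preserve other information. We can therefore build many moves that do not disturb each other, and together they form the projection.

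\section{Preliminaries}

We identify a set with its characteristic sequence, and write $A\harp n$ for its first $n$ bits. We put $[w]=\{1,\dots,w\}$ and $\pl=\{c\log^c n: c\ge1\}$. Entropy $H$, mutual information $I$ and relative entropy $\KL$ use natural logarithms, and $\TV$ is total variation distance. A random string of length $N$ has \emph{deficiency} at most $r$ if each of its values has probability at most $e^r2^{-N}$.

Let $\mathcal C$ be $\Sigma_d$ or $\Pi_d$, where $\Sigma_0$ means deterministic. Fix a universal alternating machine $U_{\mathcal C}$ of that type, with polynomial slowdown. It has oracle access to its program $p$, and positions beyond the end of $p$ are blank. For a string $x$ of length $n$, let
$$C^t_{\mathcal C}(x)=\min\{|p| : \text{for all } i<n,\ U^p_{\mathcal C}(n,i)\text{ accepts iff } x[i]=1\},$$
where every branch must halt within $t$ steps. This is the oracle model of \cite{ABKMR}; see \cite{AKRR} for related measures with nondeterminism and alternation. The measure $C^t$ of \cite{Mos} agrees with $C^t_{\Sigma_0}$ up to $O(\log n)$ bits and a polynomial change in time.

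Circuits have AND and OR gates of unbounded fan-in, applied to literals and constants. Fix $d\ge1$, the input $(n,i)$ and the length of $p$. Then acceptance by $U^p_{\Pi_d}$ in time $t$ is computed from $p$ by a circuit of depth $d+1$ and size $2^{O(t)}$ with an AND gate on top \cite{FSS}. Indeed, oracle answers can be guessed within each block of quantifiers and checked at the end by a decision tree, whose top layer merges with the last block.

A \emph{projection} is a map $\pi:\{0,1\}^w\to\{0,1\}^N$ in which each coordinate is a literal or a constant. Composing a circuit with a projection keeps its layers and does not increase its size.

For each fixed $D\ge2$, Rossman, Servedio and Tan define a family $\mathrm{Sipser}_D$ of alternating read-once formulas of depth $D$. Gates in the same layer have the same fan-in, and the bottom fan-in is $O(\log w)$, where $w$ is the number of variables. For every large $w_0$, some member of the family has $w_0\le w\le w_0^2$.

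\begin{theorem}[{\cite[Theorem 7]{RST}}]\label{t.rst}
Fix $D\ge2$. A circuit of depth $D$ and size at most $2^{w^{1/(6(D-1))}}$ whose top gate is opposite to that of $\mathrm{Sipser}_D$ agrees with $\mathrm{Sipser}_D$ on at most a $1/2+o(1)$ fraction of the inputs.
\end{theorem}

A $q$-random restriction leaves each variable free with probability $q$ and gives the others uniform values. We use the following form of the switching lemma.

\begin{theorem}[H\aa stad \cite{Has}, Rossman \cite{Ros}; see {\cite[Theorem 1.1]{HMS}}]\label{t.switch}
For every $D$ there is $c$ such that, for all $h\ge1$ and $s\ge1$, a $q$-random restriction of a circuit of depth $D$ and size $2^s$ has decision tree depth at least $h$ with probability at most $(cqs^{D-1})^h$.
\end{theorem}

Let $\gamma$ be the standard Gaussian measure on $\R^N$, and let $|\cdot|$ be the Euclidean norm. The letter $\xi$, with or without decorations, denotes a sample from $\gamma$, independent of everything else unless we say otherwise. If $\mu$ has a positive, locally Lipschitz density $g$ with respect to $\gamma$, its \emph{Fisher information} is $\J(\mu)=\E_\mu|\nabla\ln g|^2$. We need four standard facts.
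\begin{itemize}
\item[(F1)] (Donsker--Varadhan.) If $\E_Qe^{\alpha Z}\le e^{\alpha^2v/2}$ for all real $\alpha$, then $\E_PZ\le\sqrt{2v\,\KL(P\|Q)}$.
\item[(F2)] (Logarithmic Sobolev inequality \cite{Gro}.) $\KL(\mu\|\gamma)\le\J(\mu)/2$.
\item[(F3)] (Correlated sampling; see \cite{Hol}.) For a finite set $V$ there is a random map $S_\rho$ from distributions on $V$ to elements of $V$ such that $S_\rho(Q)$ has law $Q$ and
$$\TV(Q,Q')\le\Pr_\rho[S_\rho(Q)\ne S_\rho(Q')]\le2\,\TV(Q,Q').$$
\item[(F4)] (Kantorovich--Rubinstein duality \cite[Theorem 5.10 and Corollary 5.22]{Vil}.) Let $\Delta(y,y')=\min(1,\epsilon|y-y'|)$. The minimum of $\E\Delta(y,y')$ over all couplings of $P$ and $P'$ equals the supremum of $\E_P\phi-\E_{P'}\phi$ over all $\phi$ that are $1$-Lipschitz for $\Delta$. An optimal coupling can be chosen measurably in $(P,P')$.
\end{itemize}
The next lemma is the well-known level-one inequality.

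\begin{lemma}\label{l.level}
Let $h:\R^N\to[0,1]$ be measurable and not almost everywhere zero. Let $\sigma>0$ and $\bar h(y)=\E h(y+\sigma\xi)$. Then $|\nabla\ln\bar h|^2\le2\sigma^{-2}\ln(1/\bar h)$.
\end{lemma}
\begin{proof}
The vector $\sigma\nabla\ln\bar h(y)$ is the mean of the distribution $P$ with density $h(y+\sigma\,\cdot)/\bar h(y)$ with respect to $\gamma$. We have $\KL(P\|\gamma)\le\ln(1/\bar h(y))$. Apply (F1), with $v=1$, to the inner product with an arbitrary unit vector.
\end{proof}

\section{Depth in the polynomial hierarchy}

\begin{definition}
Let $d\ge1$. A set $A$ is \emph{$m$-deep at level $d$} if there is $t'\in\pl$ such that, for every $t\in\pl$ and almost every $n$,
$$C^{t}_{\Pi_d}(A\harp n)-C^{t'}_{\Sigma_d}(A\harp n)\ge m(n).$$
\end{definition}
Here $t'$ is chosen before $t$, which is more demanding than the order of quantifiers in \cite{Mos}. A $\Pi_d$ machine can simulate a $\Sigma_{d-1}$ machine. So the same gap, up to an additive constant, separates $\Sigma_{d-1}$ from $\Sigma_d$. For $d=1$ this is depth between P and NP.

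\begin{theorem}\label{t.main}
For every function $\lambda(n)=\log^{\omega(1)}n$ there is a set that is $n/\lambda(n)$-deep at every level $d\ge1$.
\end{theorem}

We first describe the blocks. Let $f:\{0,1\}^w\to\{0,1\}$ and let $k>w$ be prime. A \emph{line} is one of the $k^2$ maps $\ell:[w]\to\F_k$ of the form $\ell(a)=\alpha+\beta a$. For a random line and $a\ne b$, the values $\ell(a)$ and $\ell(b)$ are uniform and independent. For an array $x=(x_{a,i})_{a\in[w],i\in\F_k}$ of bits, put $x_\ell=(x_{1,\ell(1)},\dots,x_{w,\ell(w)})$. The \emph{block} of $x$ consists of the $wk$ \emph{data bits} of $x$, followed by the $k^2$ \emph{check bits} $f(x_\ell)$. When there are $M$ blocks, we add a first index $j\in[M]$ and write $x_{j,a,i}$ and $x_{j,\ell}$.

The following direct sum theorem is proved in Section \ref{s.proj}. Note that the number of blocks, and with it the permitted deficiency, may be exponential in $s$.

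\begin{theorem}\label{t.proj}
For every $D$ there is $c\ge1$ such that the following holds. Let $w,s\ge2$ and $M\ge1$, let $k\ge(ws)^c$ be prime, and let $f:\{0,1\}^w\to\{0,1\}$. Consider a circuit of depth $D$ and size at most $2^s$, with $N\le2^s$ inputs. Its outputs are $X_{j,a,i}$ and $G_{j,\ell}$, for $j\in[M]$, $a\in[w]$, $i\in\F_k$ and all lines $\ell$. Suppose that some random input $p$ satisfies:
\begin{enumerate}
\item both $p$ and $X(p)\in\{0,1\}^{Mwk}$ have deficiency at most $4M$;
\item with probability one, $G_{j,\ell}(p)=f(X_{j,\ell}(p))$ for all $j$ and $\ell$.
\end{enumerate}
Then there are $j$, $\ell$ and a projection $\pi$ such that $G_{j,\ell}(\pi(z))=f(z)$ for at least $3/4$ of all $z\in\{0,1\}^w$.
\end{theorem}

Given $d\ge1$ and a large integer $t$, we define \emph{$(d,t)$-blocks} by the following choices. Let $f$ be $\mathrm{Sipser}_{d+1}$ or its negation, whichever has an OR gate on top, with $t^{12d}\le w\le t^{24d}$. Put $s=t^2$, and let $k$ be the least prime that Theorem \ref{t.proj} permits for $D=d+1$. Given $k$ and the fan-ins, a $\Sigma_d$ machine computes any check bit from the data bits in time $\log^{O(1)}t$. It uses its $d$ blocks of quantifiers to select a bottom gate, and then reads the inputs of that gate. The next lemma shows that a $\Pi_d$ machine needs an extra bit for every block.

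\begin{lemma}\label{l.strings}
For every $d\ge1$ there is $c_d\ge d$ such that the following holds for all $t\ge c_d$. The length of a $(d,t)$-block is at most $t^{c_d}$. Moreover, let $Z$ be uniform on a set of $2^h$ strings of length $n\le2^t$. Suppose that $M\ge t$ fixed disjoint intervals of $Z$ are $(d,t)$-blocks whose data bits are jointly uniform. Then
$$\Pr[C^t_{\Pi_d}(Z)\le h+M]\le e^{-M}.$$
\end{lemma}
\begin{proof}[Proof (of Lemma \ref{l.strings})]
The bound on the length is clear. Suppose that the probability exceeds $e^{-M}$. There are at most $2n+1\le e^{2M}$ lengths up to $h+M$. So for some $N\le h+M$, at least $2^he^{-3M}$ values of $Z$ have a program of length exactly $N$. Choose one such program for each of these values, and let $p$ be uniform among the chosen programs.

The deficiency of $p$ is at most $3M+M\ln2\le4M$. The string described by $p$ takes each value with probability at most $e^{3M}2^{-h}$, so the data bits of its $M$ blocks have deficiency at most $3M$. Each bit of this string is computed from $p$ by a circuit of depth $d+1$ with an AND gate on top. The total size is $n2^{O(t)}\le2^s$. By Theorem \ref{t.proj}, a projection of one of these circuits agrees with $f$ on $3/4$ of the inputs. Since $s\le w^{1/(6d)}$, this contradicts Theorem \ref{t.rst} when $t$ is large.
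\end{proof}

\begin{proof}[Proof (of Theorem \ref{t.main})]
The set will contain blocks for all levels, and those for higher levels will be much rarer. Choose reals $e_j\ge1$ that increase to infinity so slowly that $e_{j+1}-e_j\le1/j$ and, for large $j$,
$$j^{e_j^2}\le\lambda(n)\quad\text{for all }n\ge2^j .$$
Put $b_j=j^{e_j}$ and $t_j=\lfloor j^{\sqrt{e_j}}\rfloor$. Then $e_j=O(\log j)$ and $b_{j+1}/b_j\to1$.

For $j\ge2$, \emph{stage $j$} consists of the positions in $[2^j,2^{j+1})$. For each $d$ with $c_d\le\sqrt{e_j}$, place
$$M_{d,j}=\lfloor2^jb_j^{-2d}\rfloor$$
consecutive $(d,t_j)$-blocks in stage $j$. They fit, because each has length at most $b_j$ and $\sum_{d\ge1}b_j^{1-2d}<1$. Choose all data bits uniformly and independently, and put zeros in all positions outside the blocks. This defines a random set $A$.

Fix $d$. Let $n$ be large and let $2^{j+1}\le n<2^{j+2}$, so that $A\harp n$ contains all of stage $j$. Let $h(n)$ be the number of data bits in $A\harp n$. In each block the data bits come first, so $A\harp n$ is uniform on $2^{h(n)}$ strings. Also $n\le2^{t_j}$ and $M_{d,j}\ge\sqrt n\ge t_j$. By Lemma \ref{l.strings} and the Borel--Cantelli lemma, with probability one
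\begin{equation}\label{e.lower}
C^{t_j}_{\Pi_d}(A\harp n)>h(n)+M_{d,j}\quad\text{for almost every }n .
\end{equation}
Fix a set $A$ that satisfies (\ref{e.lower}) for all $d$. For each $t\in\pl$ we eventually have $t(n)\le t_j$, so (\ref{e.lower}) also holds for $C^t_{\Pi_d}$.

For the upper bound, consider a program with three parts:
\begin{itemize}
\item a table of $\log^{O(1)}n$ bits, giving the block parameters, the number of blocks and the offsets for each level in each stage up to $j+1$;
\item the data bits of $A\harp n$ that belong to blocks of level at most $d$;
\item all bits of $A\harp n$ that belong to blocks of level greater than $d$.
\end{itemize}
From this program a $\Sigma_d$ machine decodes $A\harp n$ within some time bound $t'\in\pl$ that depends only on $d$. Since $b_{i+1}/b_i\to1$, the length of the third part is at most
$$\sum_{2\le i\le j+1}2^{i+1}b_i^{-2d-1}=O(2^jb_j^{-2d-1})=o(M_{d,j}).$$
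Hence $C^{t'}_{\Sigma_d}(A\harp n)\le h(n)+M_{d,j}/2$ for large $n$. By (\ref{e.lower}), the gap is eventually at least
$$M_{d,j}/2\ge n/(16b_j^{2d})\ge n/b_j^{e_j}\ge n/\lambda(n).\qedhere$$
\end{proof}

The theorem also applies to the original polylog depth of \cite{Mos}.

\begin{corollary}
Let $\lambda(n)=\log^{\omega(1)}n$. The set $A$ in Theorem \ref{t.main} can be chosen so that, for some $t'\in2^{\pl}$, every $t\in\pl$ and almost every $n$, we also have $C^t(A\harp n)-C^{t'}(A\harp n)\ge n/\lambda(n)$.
\end{corollary}
\begin{proof}
We may assume $\lambda(n)\le n^{1/3}$. Apply the theorem to $\lambda/2$ and take $d=1$. A deterministic machine is a $\Pi_1$ machine. A polylog-time $\Sigma_1$ machine can be simulated deterministically in quasipolynomial time. These changes of model cost $O(\log n)$ bits.
\end{proof}

Write $\Sigma_d^p\adv a$ for the class of sets decided by a polynomial-time $\Sigma_d$ machine with oracle access to an advice string. The advice has length at most $a(m)$ and depends only on the input length $m$. Define $\Pi^p_d\adv a$ in the same way.

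\begin{corollary}\label{c.advice}
Suppose that $a(m)$, $2^m/a(m)$ and $\lambda(m)$ are all $m^{\omega(1)}$. Then for every $d\ge1$,
$$\Sigma_d^p\adv a\not\subseteq\Pi_d^p\adv(a+a/\lambda).$$
In particular $\mathrm P\adv a\subsetneq\mathrm{NP}\adv a\subsetneq\Sigma_2^p\adv a\subsetneq\cdots$.
\end{corollary}
\begin{proof}
Let $m$ be large, and put $t=\lfloor\min(a,2^m/a,\lambda)^{1/(3c_d)}\rfloor=m^{\omega(1)}$. Let the truth table at length $m$ consist of $M=\lfloor(a-m^2)/(wk)\rfloor$ random $(d,t)$-blocks, followed by zeros. The blocks fit because $at^{c_d}\le2^m$. The $h=Mwk$ data bits and the parameters take at most $a$ bits, so the resulting set is in $\Sigma^p_d\adv a$.

We have $h\ge a-m^2-t^{c_d}$ and $M\ge a/(2t^{c_d})\ge t^{2c_d}/2$. It follows that $h+M\ge a+a/\lambda+m$. By Lemma \ref{l.strings}, we can fix the data so that the truth table has $C^t_{\Pi_d}$ complexity greater than $h+M$. A set in $\Pi_d^p\adv(a+a/\lambda)$ has truth tables of complexity at most $a+a/\lambda+O(1)$.
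\end{proof}

\section{Programs and projections}\label{s.proj}

In this section we prove Theorem \ref{t.proj}, and its hypotheses are in force throughout. A quantity is called \emph{polynomial} if it is at most $(ws)^{c'}$, where $c'$ depends only on $D$. Put
$$\epsilon=\frac1{300w^3},\qquad\Lambda=\sqrt{2\ln(2N/\epsilon)} .$$
Then $\Lambda$ is polynomial and $\Pr[\|\xi\|_\infty>\Lambda]\le\epsilon$. For $y\in\R^N$, let $\sg(y)\in\{0,1\}^N$ indicate the nonnegative coordinates of $y$. The value of a circuit at $y$ means its value at $\sg(y)$.

We begin by replacing $p$ with a point of $\R^N$ whose law is smooth, and near which most outputs are constant. Since $p$ may have large deficiency, every output may be sensitive to a huge number of its bits. We deal with this by a further conditioning, which costs a constant per block.

\begin{lemma}\label{l.smooth}
There are $\theta>0$, with $1/\theta$ polynomial, and jointly distributed $x\in\{0,1\}^{Mwk}$ and $y\in\R^N$, such that:
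\begin{enumerate}
\item $x$ has deficiency at most $14M$;
\item the law $\mu$ of $y$ has a positive, bounded, smooth density with respect to $\gamma$, and $\J(\mu)\le28M\Lambda^2/\theta^2$;
\item with probability at least $1-2\epsilon$ over $(x,y)$ and an independent uniform pair $(j,\ell)$, every $y'$ with $\|y'-y\|_\infty\le\theta$ satisfies $X_{j,\ell}(y')=x_{j,\ell}$ and $G_{j,\ell}(y')=f(x_{j,\ell})$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof (of Lemma \ref{l.smooth})]
By Theorem \ref{t.switch} there is $q\in(0,1)$, with $1/q$ polynomial, such that a $q$-random restriction of a circuit of depth $D+1$ and size $2^{s+2}$ has decision tree depth at least $h$ with probability at most $e^{-h}$. Put $\theta=\epsilon q/(12(w+3))$.

Let $y^0$ have sign pattern $p$, and give its coordinates the absolute values of an independent sample from $\gamma$. Let $R$ be the set of coordinates of $y^0$ of absolute value at most $3\theta$. This set is independent of $p$, and contains each coordinate independently with probability at most $3\theta$. So we can generate it in two steps. First take a set $R_1$ that contains each coordinate with probability $q$. Then keep each element of $R_1$ with a probability that is at most $\epsilon/(4(w+3))$.

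Call $(j,\ell)$ \emph{stable} if $X_{j,\ell}$ and $G_{j,\ell}$ are constant within $\ell_\infty$-distance $3\theta$ of $y^0$. Let $\beta(y^0)$ be the fraction of pairs that are not stable. Draw $r=10M/\epsilon$ independent uniform pairs. For each $\alpha\in\{0,1\}^{(w+1)r}$, let $\Psi_\alpha$ test whether the outputs that belong to these pairs take the values $\alpha$. This is a circuit of depth $D+1$ and size at most $2^{s+2}$. Fix the variables outside $R_1$ according to $p$. The probability that some $\Psi_\alpha$ then has decision tree depth at least $(w+3)r$ is at most
$$e^{4M}\,2^{(w+1)r}e^{-(w+3)r}\le1/2 .$$
Suppose that this does not happen. Take the $\alpha$ with $\Psi_\alpha(p)=1$, and follow the path of $p$ in its tree. If $R$ misses this path, all $r$ pairs are stable. Therefore
$$\E(1-\beta(y^0))^r\ge\frac12\Bigl(1-\frac{\epsilon}{4(w+3)}\Bigr)^{(w+3)r}\ge\frac12e^{-5M}.$$
The points with $\beta>\epsilon$ contribute at most $e^{-10M}$ to this expectation. So $\Pr[\beta(y^0)\le\epsilon]\ge e^{-10M}$.

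From now on condition on $\beta(y^0)\le\epsilon$. Then $y^0$ has a density $g_0\le e^{14M}$ with respect to $\gamma$, and $x=X(y^0)$ satisfies item 1. Put $\sigma_0=\theta/\Lambda$ and
$$y=\sqrt{1-\sigma_0^2}\;y^0+\sigma_0\xi .$$
Scaling preserves signs. So the outputs of a stable pair are constant within $\ell_\infty$-distance $2\theta$ of $\sqrt{1-\sigma_0^2}\,y^0$. Since $\sigma_0\|\xi\|_\infty\le\theta$ with probability at least $1-\epsilon$, item 3 follows.

The density of $y$ is $g(y)=\E g_0(\sqrt{1-\sigma_0^2}\,y+\sigma_0\xi')$. Lemma \ref{l.level}, applied to $e^{-14M}g_0$, gives $|\nabla\ln g|^2\le2\sigma_0^{-2}(14M-\ln g)$. Since $\E_\mu\ln g=\KL(\mu\|\gamma)\ge0$, item 2 follows.
\end{proof}

Call a point $y$ \emph{good for $(j,\ell)$} if, within $\ell_\infty$-distance $\theta$ of $y$, the map $X_{j,\ell}$ is constant and $G_{j,\ell}=f(X_{j,\ell})$. For $y\sim\mu$ and a uniform pair, this has probability at least $1-2\epsilon$.

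A \emph{move} for a distribution $P$ on $\R^N$ is a coupling $(y,y')$ of $P$ with itself such that always $|y-y'|\le1/\epsilon$. Let $\Phi$ be the class of $\epsilon$-Lipschitz functions from $\R^N$ to $[-1/2,1/2]$. The next lemma says that a bit can be flipped by a move unless it correlates with a function in $\Phi$.

\begin{lemma}\label{l.flip}
Let $P$ be a distribution on $\R^N$, let $\chi:\R^N\to\{-1,1\}$ be measurable, and let $\kappa=\max_{\phi\in\Phi}\E_P[\chi\phi]$. Then some move for $P$ satisfies $\Pr[\chi(y)=\chi(y')]\le6\kappa$.
\end{lemma}
\begin{proof}[Proof (of Lemma \ref{l.flip})]
The maximum exists by the Arzel\`a--Ascoli theorem. Let $\beta=\E_P\chi$. Constant functions show that $|\beta|\le2\kappa$, so we may assume $|\beta|<1$. Let $P^\pm$ be $P$ conditioned on $\chi=\pm1$. For $\phi\in\Phi$,
$$\E_{P^+}\phi-\E_{P^-}\phi=2\E_P[\chi\phi]-\beta(\E_{P^+}\phi+\E_{P^-}\phi)\le4\kappa .$$
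Every function considered in (F4) belongs to $\Phi$ after a constant is subtracted. So some coupling of $P^+$ and $P^-$ gives mass at least $1-4\kappa$ to pairs at distance at most $1/\epsilon$. Restrict the coupling to these pairs, add its transpose, and multiply by $(1-|\beta|)/2$. The resulting measure has mass at least $1-6\kappa$ and always flips $\chi$. Its two marginals are equal and are at most $P$. Put the rest of $P$ on the diagonal.
\end{proof}

We now ask the moves to preserve other information as well. Let $\sigma,L>0$. A \emph{test} consists of a random seed $\omega$ and two maps $F_\omega,F^*_\omega$ from $\R^N$ to a set with at most $e^L$ elements, both jointly measurable in the seed and the point. Its \emph{error} is $\Pr[F_\omega(y)\ne F^*_\omega(y+\sigma\xi)]$, where $y\sim\mu$ is independent of $\omega$. In the following lemma, $\sigma$ and $L$ affect how large $k$ must be, but they do not affect the length of the moves.

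\begin{lemma}\label{l.moves}
Put $m=\lceil\sigma^{-2}\epsilon^{-4}\rceil$ and suppose that
\begin{equation}\label{e.k}
k\ge\epsilon^{-2}\bigl(28+\J(\mu)/M+2mL/\sigma^2\bigr).
\end{equation}
Fix $a\in[w]$. For each $j\in[M]$, let $(F_{j,\omega},F^*_{j,\omega})$ be a test with error $\delta_j$. Then there are moves $\Gamma_{j,a,i}$ for $\mu$, where $j\in[M]$ and $i\in\F_k$, such that for $(y,y')\sim\Gamma_{j,a,i}$:
\begin{enumerate}
\item the average of $\Pr[X_{j,a,i}(y)=X_{j,a,i}(y')]$ over $(j,i)$ is at most $24\epsilon$;
\item for every $(j,i)$ and an independent seed $\omega$, $\Pr[F_{j,\omega}(y)\ne F_{j,\omega}(y')]\le4\delta_j+\epsilon$.
\end{enumerate}
\end{lemma}

The proof conditions on a random sample of observations, as in correlation rounding \cite{RT}. Item 1 uses the known technique of bounding mutual information by Fisher information (see \cite{ALPC}). Item 2 uses the generalization bound of \cite{RZ,XR}.

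\begin{proof}[Proof (of Lemma \ref{l.moves})]
Let $T=(\omega_{j,l})_{j\in[M],l\in[m]}$ consist of $m$ independent seeds for each test. Draw $(x,y)$ independently of $T$, as in Lemma \ref{l.smooth}. Let $\zeta$ be the list of the observations
$$\zeta_{j,l}=F^*_{j,\omega_{j,l}}(y+\sigma\xi_{j,l}).$$
Apply Lemma \ref{l.flip} to the law of $y$ given $(T,\zeta)$ and to $\chi_{j,i}=(-1)^{X_{j,a,i}}$. Draw $y'$ from the resulting move, conditionally on $y$. By (F4) this can be done measurably. Then $(T,\zeta,y')$ has the same law as $(T,\zeta,y)$. We let $\Gamma_{j,a,i}$ be the law of $(y,y')$.

We prove item 1 for each fixed $T$. Let $\phi^\zeta_{j,i}\in\Phi$ attain the maximum in Lemma \ref{l.flip}. It suffices to show that the average of $\E[\chi_{j,i}(y)\phi^\zeta_{j,i}(y)]$ over $(j,i)$ is at most $4\epsilon$. Given $x$, $y$ and $\zeta$, draw independent signs $\eta_{j,i}$ with means $\phi^\zeta_{j,i}(y)$. Let $g$ be the density of $\mu$. The density of $y$ given $(\zeta,\eta)$ is proportional to
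$$g(y)\prod_{j,l}\Pr[\zeta_{j,l}\mid y]\prod_{j,i}\frac{1+\eta_{j,i}\phi^\zeta_{j,i}(y)}2 .$$

The gradient of its logarithm is a sum with one term for each factor. Probabilities add up to one, so each term after the first has mean zero given $y$ and the earlier observations. The terms are therefore orthogonal in $L^2$. By Lemma \ref{l.level}, the term for $\zeta_{j,l}$ has mean square at most $2\sigma^{-2}H(\zeta_{j,l}\mid y)\le2L/\sigma^2$. The term for $\eta_{j,i}$ has mean square
$$\E\frac{|\nabla\phi^\zeta_{j,i}(y)|^2}{1-\phi^\zeta_{j,i}(y)^2}\le\frac43\epsilon^2 .$$
The expected relative entropy of the conditional law with respect to $\gamma$ equals $I(y;\zeta,\eta)+\KL(\mu\|\gamma)$. So (F2) gives
$$2I(y;\zeta,\eta)\le\J(\mu)+2MmL/\sigma^2+\tfrac43Mk\epsilon^2 .$$

Put $\bar\chi_{j,i}=(-1)^{x_{j,a,i}}$. Compare the law of $(\bar\chi,\eta)$ with the law in which $\bar\chi$ is uniform and independent of $\eta$. The relative entropy is at most $14M+I(\bar\chi;\eta)\le14M+I(y;\zeta,\eta)$. Under the second law, $\sum\bar\chi_{j,i}\eta_{j,i}$ is a sum of $Mk$ independent uniform signs. By (F1) and (\ref{e.k}),
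$$\frac1{Mk}\sum_{j,i}\E[\bar\chi_{j,i}\phi^\zeta_{j,i}(y)]=\frac1{Mk}\sum_{j,i}\E[\bar\chi_{j,i}\eta_{j,i}]\le\sqrt{\frac{28M+2I(y;\zeta,\eta)}{Mk}}\le2\epsilon .$$
By item 3 of Lemma \ref{l.smooth}, replacing $\bar\chi_{j,i}$ with $\chi_{j,i}(y)$ changes this average by at most $2\epsilon$. This proves item 1.

For item 2, fix $(j,i)$, let $T$ be random again, and put $y''=y'+\sigma\xi$. For each sampled seed $\omega=\omega_{j,l}$, the three equalities
$$F_{j,\omega}(y)=\zeta_{j,l}=F_{j,\omega}(y')=F^*_{j,\omega}(y'')$$
fail with probability $\delta_j$ each. We must pass from the sampled seeds to a fresh one. Given $T$ and $y$, the law of $y''$ is a mixture of Gaussians of variance $\sigma^2$ whose centres lie within $1/\epsilon$ of $y$. By convexity, its relative entropy with respect to the law of $y+\sigma\xi$ is at most $1/(2\sigma^2\epsilon^2)$. Since $T$ is independent of $y$,
$$I(T;y,y'')=I(T;y''\mid y)\le\frac1{2\sigma^2\epsilon^2}.$$

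Consider the event $F_{j,\omega}(y)\ne F^*_{j,\omega}(y'')$. Let $Z$ be its probability over a fresh seed, given $(y,y'')$, minus its frequency among the $m$ sampled seeds. If $T$ were independent of $(y,y'')$, then by Hoeffding's lemma $Z$ would satisfy the hypothesis of (F1) with $v=1/(4m)$. Hence
$$\E Z\le\sqrt{I(T;y,y'')/(2m)}\le\epsilon .$$
So for a fresh seed the event has probability at most $3\delta_j+\epsilon$. Finally $y'\sim\mu$, so $F^*_{j,\omega}(y'')\ne F_{j,\omega}(y')$ has probability $\delta_j$.
\end{proof}

\begin{proof}[Proof (of Theorem \ref{t.proj})]
Choose the parameters in the following order:
$$\tau=\frac\theta{w+2},\quad L_0=\frac{\ln(4N+1)}{\epsilon^2\tau^2},\quad K=\Bigl\lceil\frac{L_0}{\epsilon^2}\Bigr\rceil,\quad\sigma=\frac\tau{\Lambda\sqrt K},\quad L=w(1+L_0).$$
By Lemma \ref{l.smooth}, the right side of (\ref{e.k}) is then polynomial. We choose the constant $c$ of the theorem so that (\ref{e.k}) holds.

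The \emph{record} of a pair $(y,y')$ lists the coordinates in which $y$ and $y'$ differ by more than $\tau$, together with the signs of $y$ and $y'$ in those coordinates. For a move there are at most $(\epsilon\tau)^{-2}$ such coordinates, so there are at most $e^{L_0}$ possible records.

Suppose that a move $\Gamma_{j,b,i}$ has been chosen. Let $(y,y')\sim\Gamma_{j,b,i}$, and let $v$ be its record. For an integer $u\ge1$ and $y^*\in\R^N$, let $Q^u_{j,b,i}(y^*)$ be the law of $v$ given $y+\sigma\sqrt u\,\xi=y^*$. Bayes' formula defines it for every $y^*$.

\begin{claim}\label{c.noise}
Let $u$ be uniform in $[K]$, let $y\sim\mu$, and let $y^*=y+\sigma\sqrt u\,\xi$. For any choice of the move,
$$\E\,\TV\bigl(Q^u_{j,b,i}(y^*),\,Q^{u+1}_{j,b,i}(y^*+\sigma\xi')\bigr)\le\epsilon .$$
\end{claim}
To prove the claim, put $I_u=I(v;y+\sigma\sqrt u\,\xi)$. The variables $v$, $y^*$, $y^*+\sigma\xi'$ form a Markov chain. So for fixed $u$, the expected relative entropy of the first law with respect to the second is $I_u-I_{u+1}$. These differences add up to at most $H(v)\le L_0$. By Pinsker's inequality, the expectation in the claim is at most $\sqrt{L_0/(2K)}\le\epsilon$.

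\medskip
We construct the moves for $a=w,w-1,\dots,1$ by Lemma \ref{l.moves}. Suppose that the moves $\Gamma_{j,b,i}$ with $b>a$ are known. The seed of the test for block $j$ is $\omega=(\ell,u,\xi,\rho)$, where $\ell$ is a uniform line, $u$ is uniform in $[K]$, and $\rho$ is as in (F3). Put
$$F_{j,\omega}(y)=\Bigl(X_{j,\ell}(y),\ \bigl(S_\rho(Q^u_{j,b,\ell(b)}(y+\sigma\sqrt u\,\xi))\bigr)_{b>a}\Bigr).$$
Define $F^*_{j,\omega}$ by the same formula with $Q^{u+1}$ in place of $Q^u$, keeping the shift $\sigma\sqrt u\,\xi$. These maps take at most $e^L$ values.

We bound the average error over $j$. The first component contributes only if $y$ is not good for $(j,\ell)$ or the added noise has $\ell_\infty$-norm greater than $\theta$. This has probability at most $3\epsilon$. By Claim \ref{c.noise} and (F3), every other component contributes at most $2\epsilon$. So the average of $\delta_j$ is at most $5w\epsilon$, and the average of $4\delta_j+\epsilon$ is at most $21w\epsilon$.

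Let $\Gamma_{j,a,i}$ be the moves given by Lemma \ref{l.moves}. Let $j,\ell,u$ be uniform and let $(y,y')\sim\Gamma_{j,a,\ell(a)}$. For $b\ne a$, the value $\ell(b)$ is uniform and independent of $(j,\ell(a))$, just as it is for the line in a fresh seed. The lemma and (F3) therefore give
\begin{align}
\Pr[X_{j,a,\ell(a)}(y)=X_{j,a,\ell(a)}(y')]&\le24\epsilon,\label{e.flip}\\
\Pr[X_{j,b,\ell(b)}(y)\ne X_{j,b,\ell(b)}(y')]&\le21w\epsilon&&(b\ne a),\label{e.keep}\\
\E\,\TV\bigl(Q^u_{j,b,\ell(b)}(y+\sigma\sqrt u\,\xi),\,Q^u_{j,b,\ell(b)}(y'+\sigma\sqrt u\,\xi)\bigr)&\le21w\epsilon&&(b>a).\label{e.law}
\end{align}

We now compose the moves along a line. Draw $j$, $\ell$, $u$ and $z\in\{0,1\}^w$ uniformly and independently. Let $y^*_0$ have the law of $y+\sigma\sqrt u\,\xi$ with $y\sim\mu$. For $a=1,\dots,w$ do the following.
\begin{itemize}
\item Draw $(y_a,y'_a,\xi_a)$ from $\Gamma_{j,a,\ell(a)}\otimes\gamma$, conditioned on $y_a+\sigma\sqrt u\,\xi_a=y^*_{a-1}$. Let $v_a$ be the record of $(y_a,y_a')$.
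\item Let $\hat y_a=y_a$ if $z_a=0$, and $\hat y_a=y'_a$ if $z_a=1$.
\item Put $y^*_a=\hat y_a+\sigma\sqrt u\,\xi_a$.
\end{itemize}
Both marginals of a move are $\mu$. By induction, given $(j,\ell,u,z)$, each $y^*_a$ has the same law as $y^*_0$, and $(y_a,y'_a,\xi_a)$ has law $\Gamma_{j,a,\ell(a)}\otimes\gamma$.

The point $y_0^*$ and the records $v_1,\dots,v_w$ determine a projection $\pi$, as follows. A coordinate that occurs in no record is set to its sign in $y^*_0$. For any other coordinate, let $v_a$ be the last record in which it occurs. The coordinate is set to the first recorded sign if the $a$th variable is $0$, and to the second if it is $1$. Thus in $\pi(z)$ it has the same sign as in $\hat y_a$.

\begin{claim}\label{c.correct}
With probability at least $1-50w^3\epsilon$, we have $G_{j,\ell}(\pi(z))=f(X_{j,\ell}(y_0^*)\oplus z)$.
\end{claim}
To prove the claim, consider three events.
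\begin{itemize}
\item For all $a$, $\sigma\sqrt u\,\|\xi_a\|_\infty\le\tau$. This fails with probability at most $w\epsilon$.
\item The points $y_1,\dots,y_w$ and $\hat y_w$ are good for $(j,\ell)$. This fails with probability at most $2(w+1)\epsilon$.
\item For all $a$, the strings $X_{j,\ell}(y_a)$ and $X_{j,\ell}(y'_a)$ differ in exactly the $a$th bit. By (\ref{e.flip}) and (\ref{e.keep}), this fails with probability at most $w(24+21w^2)\epsilon$.
\end{itemize}
These bounds add up to at most $50w^3\epsilon$. Suppose that all three events hold. Then $\|y_1-y^*_0\|_\infty\le\tau$ and $\|y_{a+1}-\hat y_a\|_\infty\le2\tau$. By goodness, $X_{j,\ell}(y_1)=X_{j,\ell}(y_0^*)$ and $X_{j,\ell}(y_{a+1})=X_{j,\ell}(\hat y_a)$. Hence
$$X_{j,\ell}(\hat y_w)=X_{j,\ell}(y^*_0)\oplus z .$$
Next, $y^*_b-y^*_{b-1}=z_b(y'_b-y_b)$, so a coordinate that is absent from $v_b$ changes by at most $\tau$ in step $b$. Every bit of $\pi(z)$ is therefore the sign of a number within $(w+2)\tau=\theta$ of the corresponding coordinate of $\hat y_w$. Since $\hat y_w$ is good, $G_{j,\ell}(\pi(z))=f(X_{j,\ell}(\hat y_w))$. This proves the claim.

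\medskip
It remains to remove the dependence of $\pi$ on $z$.

\begin{claim}\label{c.indep}
There are records $\tilde v_1,\dots,\tilde v_w$ such that $(j,\ell,y_0^*,\tilde v_1,\dots,\tilde v_w)$ is independent of $z$, and such that $\tilde v_b=v_b$ for all $b$ with probability at least $1-21w^3\epsilon$.
\end{claim}
To prove the claim, write $Q_b$ for $Q^u_{j,b,\ell(b)}$. Given everything drawn before step $b$, including $z$, the record $v_b$ has law $Q_b(y^*_{b-1})$. At step $b$, couple it optimally with a record $\tilde v_b$ whose conditional law is $Q_b(y_0^*)$. This law depends only on $(j,\ell,u,y_0^*)$, which is independent of $z$. That gives the required independence. By (\ref{e.law}),
$$\Pr[\tilde v_b\ne v_b]\le\sum_{a<b}\E\,\TV\bigl(Q_b(y^*_{a-1}),Q_b(y^*_a)\bigr)\le21w^2\epsilon ,$$
and the claim follows by a union bound.

\medskip
Let $\tilde\pi$ be the projection determined by $y^*_0$ and the records $\tilde v_b$. By Claims \ref{c.correct} and \ref{c.indep},
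$$\Pr[G_{j,\ell}(\tilde\pi(z))\ne f(X_{j,\ell}(y_0^*)\oplus z)]\le71w^3\epsilon<1/4 .$$
Since $z$ is uniform and independent of $(j,\ell,y^*_0,\tilde\pi)$, we can fix the latter so that the error over $z$ is less than $1/4$. The map $z\mapsto\tilde\pi(X_{j,\ell}(y_0^*)\oplus z)$ is the required projection.
\end{proof}

\section{Lowness and depth}

One of the points of \cite{Mos} is that a deep set can be low. For sets outside NP, lowness in the polynomial hierarchy is measured by the extended low hierarchy \cite{BBS}. Its first level consists of the sets $B$ with $\mathrm{NP}^B\subseteq\mathrm P^{B\oplus\mathrm{SAT}}$. The magnitude in Theorem \ref{t.main} leaves room to encode any further information in the set, and this gives deep sets on that first level.

\begin{theorem}\label{t.low}
Let $\lambda(n)=\log^{\omega(1)}n$. There is a set $A$ such that every polynomial Turing degree above that of $A$ contains a set that is $n/\lambda(n)$-deep at every level. In particular, some set $B$ with $\mathrm P^B=\mathrm{NP}^B$ is $n/\lambda(n)$-deep at every level.
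\end{theorem}
\begin{proof}
We may assume $\lambda(n)\le n^{1/3}$. Let $A$ be given by Theorem \ref{t.main} for $\lambda/2$, and let $A\le^p_TY$. Define $B[i^2]=Y[i]$ for all $i$, and let $B$ agree with $A$ in all other positions. Then $B\equiv^p_TY$.

The prefixes $A\harp n$ and $B\harp n$ differ only at squares. A program for either prefix becomes a program for the other if we add a table of $O(\sqrt n)$ bits. This keeps the type of the machine and keeps the time in $\pl$. So the gap for $B$ is at least $2n/\lambda(n)-O(\sqrt n)\ge n/\lambda(n)$. For the last statement, let $Y$ be complete for $\mathrm{PSPACE}^A$.
\end{proof}

\section{Discussion}

Theorem \ref{t.main} stops short of linear magnitude, and even of $n/\log^cn$ for a fixed $c$. Against time $t$, Lemma \ref{l.strings} gives a gap of $n/t^{O(1)}$. This has the same form as the bound of \cite{GM} for deterministic decoders. We know of no explicit problem for which redundancy $n/\log^cn$ has been proved against all polylogarithmic query times. We have not tried to optimize the exponents $c_d$.

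The sets that we construct contain long random strings, and the proof depends on the decoder being unable to read its whole program. A set in $\Sigma^p_d$ with unbounded depth at level $d$ would separate $\Sigma^p_d$ from $\Pi^p_d$. Our results therefore say nothing about the low and high hierarchies inside NP. It remains open to us which polynomial Turing degrees contain a set that is deep at a given level.

\end{document}
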